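\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\bar{R}}
\newcommand{\Mb}{\bar{M}}
\newcommand{\pT}{\pi_{T}}
\newcommand{\pR}{\pi_{R}}
\newcommand{\pM}{\pi_{M}}
\newcommand{\pRb}{\pi_{\bar{R}}}
\newcommand{\pMb}{\pi_{\bar{M}}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\tdc}{\widehat{\tau}_{\mathrm{dc}}}
\newcommand{\tor}{\widehat{\tau}_{\mathrm{dc.oracle}}}
\newcommand{\tcf}{\widehat{\tau}_{\mathrm{cf}}}
\newcommand{\tadj}{\widehat{\tau}_{\mathrm{adj.oracle}}}

\begin{document}

\begin{center}
{\bf\LARGE An elementary proof of the oracle bound for\\[4pt]
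decorrelated regression adjustment}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the main theorem of Su, Mou, Ding and Wainwright, a
finite-sample bound on the gap between the decorrelated estimate of an
average treatment effect and its oracle. The known proof applies
Hoeffding's inequality to each arm of the experiment in turn. We give a
short proof, with the same assumptions and constants, that needs no
concentration inequality other than Markov's. The two arms are merged
into one convex combination before any tail is bounded, after which the
required estimate comes from multiplying out two binomials. The argument
also applies to cross-fitting with any number of folds.
\end{abstract}

\section{Introduction}

In a randomized experiment, covariates that predict the outcome can be
used to estimate the average treatment effect more precisely. Regression
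adjustment does so by fitting an outcome model in each arm and averaging
the residuals~\cite{Lin13}. When the same units serve both purposes, the
fit is correlated with the average, and a bias results. Analyses that
control this bias restrict the dimension, sparsity or entropy of the
model~\cite{LD21,BLZ16,GB21}.

Su, Mou, Ding and Wainwright~\cite{SMDW23} removed the bias by drawing
two overlapping subsets of each arm whose membership indicators are
independent. One subset is used for fitting and the other for averaging.
Their main result (Theorem~1 of their paper) bounds the distance from the
resulting estimator to an oracle that knows the target regression
functions. Their guarantees for least squares, the Lasso and
non-parametric regression are all derived from it.

The original proof is already brief, but it owes its brevity to
Hoeffding's inequality~\cite{Hoe63}, which does all of the analytic work.
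This suggests a question:
\begin{quote}
Is there a shorter argument that starts from first principles and loses
nothing in the constants?
\end{quote}
We give one here. After normalization, the gap to the oracle is a convex
combination of two weighted Bernoulli sums, one for each arm. The sums
are dependent, but a bound on exponential moments passes to convex
combinations under any dependence. Hence there is only one random
variable whose tails must be controlled. The failure probability saved in
this way is exactly what is needed to replace Hoeffding's inequality by a
one-line calculation.

Section~\ref{sec:setup} recalls the estimator. Section~\ref{sec:main}
states the theorem and compares the two proofs, and
Section~\ref{sec:cf} records a by-product for cross-fitting. The complete
proof of the theorem is in Section~\ref{sec:proof}, and
Section~\ref{sec:discussion} contains closing remarks.

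\paragraph{Connection to existing arguments:}
The closest work is the original proof~\cite[Section~6.1]{SMDW23}, which
is the only earlier proof of the theorem known to us. From it we keep the
expression for the gap as a pair of Bernoulli sums, and the idea of
holding the fitted function fixed. Our other tools are classical.
Hoeffding himself used convexity to handle averages of dependent sums,
notably $U$-statistics~\cite[Section~5]{Hoe63}. Our one-line calculation
is the textbook symmetrization argument
(e.g.,~\cite[Chapter~2]{Wai19}), evaluated exactly for a Bernoulli
variable. Applying Markov's inequality to an exponential goes back to
Bernstein and Chernoff~\cite{Che52}. What we add is the observation that
these devices, used together, give precisely the bound of Su et al.

Several other papers treat related estimators. Aronow and
Middleton~\cite{AM13} obtain unbiasedness from predictions that are
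independent of a unit's own assignment. Lu et al.~\cite{LSLD25} adapt
cross-fitting~\cite{CCD18} to the design-based setting, and Yu et
al.~\cite{YZL26} extend it to network interference. Sandoval et
al.~\cite{SBF26} use exponential moments to build finite-sample
confidence intervals around the Horvitz--Thompson estimator.

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_2$ for the Euclidean norm.
For a function $f$ of the covariates, $\|f\|_n^2:=n^{-1}\sum_{i=1}^n
f(x_i)^2$. The Bernoulli law with mean $p$ is $\Ber(p)$.

\section{Problem set-up and the decorrelated estimator}
\label{sec:setup}

This section fixes the model and the estimator, both of which are taken
from the paper~\cite{SMDW23}.

\subsection{Problem set-up}

Each unit $i\in[n]$ has a covariate vector $x_i$ and potential outcomes
$y_i(1),y_i(0)$, none of which is random. The treatments $T_1,\dots,T_n$
are i.i.d.\ $\Ber(\pT)$, and one observes $y_i:=y_i(T_i)$. The estimand
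is $n^{-1}\sum_{i=1}^n\{y_i(1)-y_i(0)\}$. A regression procedure
$\mathcal{A}$ aims at two deterministic functions $f_1^*$ and $f_0^*$.
These are typically the best approximations to the potential outcomes
within some class, but they may be arbitrary in what follows.

\subsection{Decorrelating sequences}
\label{sec:sequences}

Choose $\pR,\pM,\pRb,\pMb\in(0,1)$ with
\begin{align*}
\pT=\pR+\pM-\pR\pM
\qquad\mbox{and}\qquad
1-\pT=\pRb+\pMb-\pRb\pMb .
\end{align*}
The method uses i.i.d.\ quadruples $(R_i,M_i,\Rb_i,\Mb_i)_{i=1}^n$ with
three properties:
\begin{enumerate}
\item[(a)] $R_i\sim\Ber(\pR)$ and $M_i\sim\Ber(\pM)$ are independent;
\item[(b)] $\Rb_i\sim\Ber(\pRb)$ and $\Mb_i\sim\Ber(\pMb)$ are
  independent;
\item[(c)] $\max\{R_i,M_i\}\le T_i$ and $\max\{\Rb_i,\Mb_i\}\le 1-T_i$.
\end{enumerate}
Su et al.\ also list a formula for the covariance of $M_i$ and $\Mb_i$,
which we do not need.

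These properties are hypotheses of the theorem, but it is easy to see
that they can be met. Take a pair of independent $\Ber(\pR)$ and
$\Ber(\pM)$ variables, whose maximum is $\Ber(\pT)$. Given $T_i$, draw
$(R_i,M_i)$ from the law of this pair conditioned on its maximum being
$T_i$. Averaging over $T_i$ recovers the unconditioned law. The control
arm is handled in the same way with $1-T_i$. This is the sampling scheme
of Su et al., described by conditioning.

\subsection{The estimator and its oracle}

Let $\fhat_R$ be the output of $\mathcal{A}$ on the data
$\{(x_i,y_i):R_i=1\}$, and let $\fhat_{\Rb}$ be its output on
$\{(x_i,y_i):\Rb_i=1\}$. For any functions $f_1,f_0$, put
\begin{align}
\label{eq:functional}
\widehat{\tau}(f_1,f_0):=\frac1n\sum_{i=1}^n\Big\{
\frac{M_i}{\pM}\big(y_i-f_1(x_i)\big)
-\frac{\Mb_i}{\pMb}\big(y_i-f_0(x_i)\big)
+f_1(x_i)-f_0(x_i)\Big\}.
\end{align}
The decorrelated estimator and its oracle are
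\begin{align*}
\tdc:=\widehat{\tau}(\fhat_R,\fhat_{\Rb})
\qquad\mbox{and}\qquad
\tor:=\widehat{\tau}(f_1^*,f_0^*).
\end{align*}

\section{Main guarantee}
\label{sec:main}

We first state the theorem, and then describe what the new proof removes
from the old one.

\subsection{Non-asymptotic bound on $\tdc$}

The only assumption on $\mathcal{A}$ is that it has error functions
$\eps_1,\eps_0\ge0$ such that, for $\delta\in(0,1)$,
\begin{align}
\label{eq:accuracy}
\Prob\big\{\|\fhat_R-f_1^*\|_n>\eps_1(\pR,\delta)\big\}\le\delta
\quad\mbox{and}\quad
\Prob\big\{\|\fhat_{\Rb}-f_0^*\|_n>\eps_0(\pRb,\delta)\big\}\le\delta .
\end{align}

\begin{theorem}[Su, Mou, Ding and Wainwright]
\label{thm:main}
Let the i.i.d.\ quadruples satisfy (a)--(c), and let the fitted functions
satisfy~\eqref{eq:accuracy}. For every $\delta\in(0,1)$, the inequality
\begin{align}
\label{eq:main}
\sqrt{n}\,\big|\tdc-\tor\big|\le
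\Big\{\frac{\eps_1(\pR,\delta/4)}{\pM}
+\frac{\eps_0(\pRb,\delta/4)}{\pMb}\Big\}\sqrt{\log(4/\delta)}
\end{align}
fails with probability at most $\delta$.
\end{theorem}
\noindent We prove this in Section~\ref{sec:proof}.

\medskip

The theorem requires no rate of convergence from the regression. Suppose
that both fitting errors tend to zero in probability, and that $\pM$ and
$\pMb$ stay away from zero. Taking the error functions to be the
$(1-\delta)$-quantiles of the fitting errors, the right side
of~\eqref{eq:main} tends to zero for each fixed $\delta$. Thus
$\sqrt{n}(\tdc-\tor)\to0$ in probability.

\subsection{Comparison to the original proof}

Every proof of Theorem~\ref{thm:main} must either cite or derive a
sub-Gaussian tail bound. To see this, let $\mathcal{A}$ always return
zero, and take $f_0^*=0$ and $f_1^*(x_i)=\sqrt{n}\,w_i$ for a unit vector
$w$ and distinct covariates. The theorem then says that
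$\Prob\{|\sum_i w_i(M_i-\pM)|>r\}\le4e^{-r^2}$.

The original proof cites such a bound. In each arm, it applies
Hoeffding's inequality conditionally, at a random threshold. It then
splits the failure event to pass to a fixed threshold, and integrates the
conditional probability. Finally, it combines the two arms. The cited
inequality has a proof of its own, consisting of a product formula,
Markov's inequality and Hoeffding's lemma. The lemma is obtained by
bounding the second derivative of a cumulant generating function and
applying Taylor's theorem.

Our proof keeps the product formula and uses Markov's inequality once. It
has no conditional tail probabilities or random thresholds, and it does
not use Hoeffding's lemma. The last saving depends on merging the arms.
Our substitute~\eqref{eq:one} is weaker than the lemma by a factor of two
in the exponent. If the resulting tail bound were applied to each arm
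separately, the total failure probability would come to $3\delta/2$.
Applied to the merged sum, it gives exactly $\delta$.

\section{A consequence for cross-fitted procedures}
\label{sec:cf}

Convexity merges $K$ dependent sums as easily as two, so the argument
also covers cross-fitting. This section is not needed for
Theorem~\ref{thm:main}.

Fix a partition $I_1,\dots,I_K$ of $[n]$. For each $k$, let
$\fhat_{1,k}$ and $\fhat_{0,k}$ be computed from the data
$\{(x_i,T_i,y_i):i\notin I_k\}$, and set
\begin{align*}
\tcf:=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\Big\{
\frac{T_i}{\pT}\big(y_i-\fhat_{1,k}(x_i)\big)
-\frac{1-T_i}{1-\pT}\big(y_i-\fhat_{0,k}(x_i)\big)
+\fhat_{1,k}(x_i)-\fhat_{0,k}(x_i)\Big\}.
\end{align*}
Let $\tadj$ be the same expression with $f_t^*$ in place of each
$\fhat_{t,k}$. The relevant fitting error on fold $k$ is
$g_k:=(f_1^*-\fhat_{1,k})/\pT+(f_0^*-\fhat_{0,k})/(1-\pT)$.

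\begin{corollary}
\label{cor:cf}
Let $\delta\in(0,1)$ and $\eta_1,\dots,\eta_K>0$ be constants. Suppose
that, with probability at least $1-\delta/2$, we have
$n^{-1}\sum_{i\in I_k}g_k(x_i)^2\le\eta_k^2$ for all $k$. Then, with
probability at least $1-\delta$,
\begin{align*}
\sqrt{n}\,\big|\tcf-\tadj\big|\le
\Big(\sum_{k=1}^K\eta_k\Big)\sqrt{\log(4/\delta)} .
\end{align*}
\end{corollary}
\noindent Appendix~\ref{app:cf} contains the proof.

\medskip

The number of folds does not enter the logarithm, whereas bounding the
tail of each fold separately would put a factor of $K$ inside it.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Write $\eps_1=\eps_1(\pR,\delta/4)$, $\eps_0=\eps_0(\pRb,\delta/4)$ and
$r=\sqrt{\log(4/\delta)}$. The events
$\Ev_1:=\{\|\fhat_R-f_1^*\|_n\le\eps_1\}$ and
$\Ev_0:=\{\|\fhat_{\Rb}-f_0^*\|_n\le\eps_0\}$ hold together with
probability at least $1-\delta/2$.

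\paragraph{Merging the arms:}
Define vectors $u,v$ in the Euclidean unit ball of $\real^n$ by
\begin{align*}
u_i:=\frac{(f_1^*-\fhat_R)(x_i)\,\mathbf{1}_{\Ev_1}}{\sqrt{n}\,\eps_1}
\qquad\mbox{and}\qquad
v_i:=\frac{(\fhat_{\Rb}-f_0^*)(x_i)\,\mathbf{1}_{\Ev_0}}{\sqrt{n}\,\eps_0},
\end{align*}
where $0/0:=0$. By (c), the fit $\fhat_R$ sees only the fixed outcomes
$y_i(1)$, so $u$ is a function of $(R_i)_{i=1}^n$. By (a) and
independence across units, $u$ is therefore independent of
$(M_i)_{i=1}^n$. Likewise, $v$ is independent of $(\Mb_i)_{i=1}^n$. Put
$X:=\sum_i u_i(M_i-\pM)$ and $Y:=\sum_i v_i(\Mb_i-\pMb)$. The outcomes
in~\eqref{eq:functional} cancel on subtraction, so on $\Ev_1\cap\Ev_0$,
\begin{align*}
\sqrt{n}\,(\tdc-\tor)=aX+bY,
\qquad\mbox{where } a:=\eps_1/\pM \mbox{ and } b:=\eps_0/\pMb .
\end{align*}
If $a+b=0$, we are done. Otherwise, it is enough to show that the convex
combination $Z:=(aX+bY)/(a+b)$ satisfies $\Prob\{|Z|>r\}\le\delta/2$.

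\paragraph{Bounding the tail:}
For $B\sim\Ber(p)$ and $s\in\real$, let $\phi_p(s):=\E e^{s(B-p)}$.
Since $e^x\ge1+x$, we have $\phi_p(-s)\ge1$, and hence
\begin{align}
\phi_p(s)\le\phi_p(s)\,\phi_p(-s)
&=(1-p+pe^{s})(1-p+pe^{-s})\notag\\
&=1+4p(1-p)\sinh^2(s/2)\;\le\;\cosh^2(s/2)\;\le\;e^{s^2/4}.
\label{eq:one}
\end{align}
The last step is $\cosh x\le e^{x^2/2}$, which holds term by term because
$(2j)!\ge2^jj!$. By independence and $\|u\|_2\le1$, for every
$\lambda\in\real$,
\begin{align}
\label{eq:mgf}
\E e^{\lambda X}=\E\prod_{i=1}^n\phi_{\pM}(\lambda u_i)\le e^{\lambda^2/4}.
\end{align}
The same bound holds for $Y$, and therefore for $Z$, since
$z\mapsto e^{\lambda z}$ is convex and $a,b$ are constants. Taking
$\lambda=\pm2r$, Markov's inequality gives
\begin{align}
\label{eq:tail}
\Prob\{|Z|>r\}\le e^{-2r^2}\,\E\big[e^{2rZ}+e^{-2rZ}\big]
\le2e^{-r^2}=\delta/2 .
\end{align}
This proves the theorem. \qed

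\section{Discussion}
\label{sec:discussion}

We have derived the oracle bound of Su et al.\ from independence within
each arm, convexity and Markov's inequality. Two remarks are in order.

First, the dependence between the arms is real. The event $\Rb_i=1$
forces $M_i=0$, so $M_i-\pM$ is no longer centered once we condition on
both fitting sets. Convexity lets us condition on one fit at a time and
still bound a single tail.

Second, we chose the bound~\eqref{eq:one} for simplicity. Hoeffding's
lemma~\cite{Hoe63} gives $\phi_p(s)\le e^{s^2/8}$ for all $p\in[0,1]$ and
$s\in\real$. Using it instead, with $\lambda=\pm4r$,
turns~\eqref{eq:tail} into $\Prob\{|Z|>r\}\le2e^{-2r^2}$ for every $r>0$.
Thus, with the same tool as the original proof, the merged argument
divides the right side of~\eqref{eq:main} by $\sqrt{2}$.

\appendix

\section{Proof of Corollary~\ref{cor:cf}}
\label{app:cf}

Subtracting the two estimators gives
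$\tcf-\tadj=n^{-1}\sum_k\sum_{i\in I_k}g_k(x_i)(T_i-\pT)$. Let
$\mathcal{G}_k$ be the event
$\{n^{-1}\sum_{i\in I_k}g_k(x_i)^2\le\eta_k^2\}$, and define
\begin{align*}
X_k:=\sum_{i\in I_k}
\frac{g_k(x_i)\,\mathbf{1}_{\mathcal{G}_k}}{\sqrt{n}\,\eta_k}\,(T_i-\pT)
\qquad\mbox{and}\qquad
Z:=\frac{\sum_k\eta_kX_k}{\sum_k\eta_k}.
\end{align*}
The coefficient vector of $X_k$ has Euclidean norm at most one. It is a
function of $(T_j)_{j\notin I_k}$, and so is independent of
$(T_i)_{i\in I_k}$. As in~\eqref{eq:mgf}, the bound~\eqref{eq:one} yields
$\E e^{\lambda X_k}\le e^{\lambda^2/4}$ for all $\lambda\in\real$. By
convexity the same holds for $Z$, so~\eqref{eq:tail} shows that
$|Z|\le\sqrt{\log(4/\delta)}$ with probability at least $1-\delta/2$. On
the event $\bigcap_k\mathcal{G}_k$, which also has probability at least
$1-\delta/2$, we have $\sqrt{n}(\tcf-\tadj)=(\sum_k\eta_k)Z$. The claimed
bound holds on the intersection of these two events. \qed

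\end{document}
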